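# A short convergence proof for the augmented Lagrangian based parallel splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Yuan and Zhang proposed a parallel splitting of the augmented Lagrangian method for linearly constrained separable convex minimization. We give a short proof of their convergence theorem: if the constraint blocks have full column rank and the optimality system has a solution, then the iterates converge to such a solution, for any number of blocks, any positive definite penalty matrix and any relaxation factor in $(0,2)$. A change of variables merges all the subproblems into one proximal step. One use of monotonicity then shows that each iteration started at a non-solution moves strictly closer to every solution, and continuity completes the proof. No lower bound on the step size, summation of residuals or passage to the limit in a variational inequality is needed.

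*Key words and phrases.* Augmented Lagrangian method, parallel splitting, proximal mapping, paracontraction.

## 1. Introduction

Our subject is the separable convex program

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

Here $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex, $A_i\in\mathbb R^{l\times n_i}$ has full column rank, and $b\in\mathbb R^l$. We also assume that (1.1) has a solution with a Lagrange multiplier (see Remark 2.1). We write $n=\sum_i n_i$, $x=(x_1,\dots,x_m)$ and $A=[A_1,\dots,A_m]$.

The augmented Lagrangian method (ALM) couples the blocks $x_i$ through its quadratic penalty. They can be uncoupled by updating them in turn, or by updating them all at once. Neither scheme converges in general: the first can fail for $m=3$ [1], and the second for $m=2$ [5]. Han, Yuan and Zhang [3] followed the parallel update by a relaxation step with a computable step size, and proved that the resulting method converges [3, Theorem 4.1].

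The proof in [3] rests on five lemmas and a Lyapunov function. He, Hou and Yuan [5] showed that the iteration is contractive in a suitable norm, and they obtained further step size rules and convergence rates. He [4] later gave an elementary treatment of the relaxed parallel ALM in a prediction-correction framework; see also [8]. To our knowledge, [4, 5] contain the simplest existing analyses. Like [3], they work with a block variational inequality and need a uniform estimate, in the form of a lower bound on the step size or the positive definiteness of a block matrix. That estimate forces the residuals to zero, and a solution is then found by taking limits in the optimality conditions of the subproblems.

In this paper we prove [3, Theorem 4.1] in full, with two simplifications.

1. *The blocks are removed at the outset.* After a rescaling, the $m$ subproblems are one proximal step, and $m$ enters only through the bound $\|A\|^2\le m$. The descent inequality becomes a three-line computation.
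2. *The uniform estimate is dropped.* The iteration map is continuous away from the solution set, so a strict decrease of the distance suffices, however small it is. This also removes the summation and the limit in the optimality conditions.

The ingredients have precedents. Our squared distance is the Lyapunov function of [3], in the form used in [5], and the descent inequality is in substance contained in both papers. Similar inequalities underlie general splitting frameworks such as [9]. The parallel step has been read as a proximal ALM step in [7], and is written in blockwise proximal form in [6]. The closing argument is the classical one for paracontractions [2], and we give it in full. Our contribution is the shorter proof obtained by combining these ideas. It uses from the literature only the textbook facts listed in Section 2, and it does not give a convergence rate.

Section 2 collects those facts. Section 3 states the method and reduces it to a proximal step, and Section 4 proves convergence. Section 5 applies the same proof to other step sizes, and Section 6 concludes.

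## 2. Preliminaries

### 2.1. Some definitions

Let $\|\cdot\|$ be the Euclidean norm, and let $\|v\|_H^2=v^THv$ for a symmetric positive definite $H$. Define

$$f(x)=\sum_{i=1}^m\big(\theta_i(x_i)+\chi_{\mathcal X_i}(x_i)\big),$$

where $\chi_{\mathcal X_i}$ is $0$ on $\mathcal X_i$ and $+\infty$ elsewhere. This function is closed, proper and convex. Adding two subgradient inequalities shows that $\partial f$ is monotone:

$$(x-x')^T(\xi-\xi')\ge0\qquad\text{whenever }\xi\in\partial f(x),\ \xi'\in\partial f(x').\tag{2.1}$$

For every $z\in\mathbb R^n$, the function $f+\frac12\|\cdot-z\|^2$ has a unique minimizer $P(z)$, and

$$x=P(z)\iff z-x\in\partial f(x);\tag{2.2}$$

see [10, Theorem 31.5]. By (2.1) and (2.2), $\|P(z)-P(z')\|^2\le(P(z)-P(z'))^T(z-z')$. Hence the proximal mapping $P$ is nonexpansive, and in particular continuous.

### 2.2. Variational reformulation

A point $u=(x,\lambda)\in\mathbb R^n\times\mathbb R^l$ solves the optimality system [3, (2.2)] if $Ax=b$ and, for each $i$, $x_i\in\mathcal X_i$ and some $F_i\in\partial\theta_i(x_i)$ satisfies

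$$(y-x_i)^T(F_i-A_i^T\lambda)\ge0\qquad\forall\,y\in\mathcal X_i.$$

Since $\theta_i$ is finite everywhere, $\partial(\theta_i+\chi_{\mathcal X_i})=\partial\theta_i+\partial\chi_{\mathcal X_i}$ [10, Theorem 23.8]. The solution set of this system is therefore

$$\mathcal U^*=\{(x,\lambda)\mid Ax=b,\ A^T\lambda\in\partial f(x)\}.\tag{2.3}$$

**Remark 2.1.** The assumption $\mathcal U^*\ne\emptyset$ is the one used in the proof in [3], and it is necessary for convergence to a point of $\mathcal U^*$. In [3] it is inferred from the solvability of (1.1), but that inference needs a constraint qualification. For example, let $m=2$, $A_1=I=-A_2$, $b=0$, $\theta_1(s,t)=s$, $\theta_2=0$, $\mathcal X_1=\{(s,t)\mid t\ge s^2\}$ and $\mathcal X_2=\mathbb R\times\{0\}$. The only feasible point is $x=0$. A multiplier would have to satisfy $\lambda_1=0$ and $s-\lambda_2s^2\ge0$ for all real $s$, which is impossible.

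## 3. The method

**Algorithm 3.1** ([3, Algorithm 3.1]).

*Step 0.* Choose $\gamma\in(0,2)$, a symmetric positive definite $H\in\mathbb R^{l\times l}$, and $u^0\in\mathbb R^n\times\mathbb R^l$. Then repeat Steps 1–3 with $u=(x,\lambda)=u^k$, for $k=0,1,\dots$.

*Step 1.* With $p_i(y)=A_iy+\sum_{j\ne i}A_jx_j-b$, compute

$$\tilde x_i=\arg\min_{y\in\mathcal X_i}\Big\{\theta_i(y)-\lambda^Tp_i(y)+\tfrac12\|p_i(y)\|_H^2\Big\},\qquad i=1,\dots,m.\tag{3.1}$$

*Step 2.* Put $\tilde\lambda=\lambda-H(A\tilde x-b)$ and $\tilde u=(\tilde x,\tilde\lambda)$.

*Step 3.* Put $u^{k+1}=T(u)$, where

$$T(u)=u-\gamma\,\frac{\varphi(u)}{\psi(u)}\,(u-\tilde u),\tag{3.2}$$

$$\varphi(u)=\sum_{i=1}^m\|A_i(x_i-\tilde x_i)\|_H^2+\|Ax-b\|_H^2,$$

$$\psi(u)=(m+1)\sum_{i=1}^m\|A_i(x_i-\tilde x_i)\|_H^2+\|A\tilde x-b\|_H^2 .$$

If $\psi(u)=0$, we set $T(u)=u$. The stopping test of [3] is omitted so that the sequence is infinite; see Remark 4.1.

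We first normalize the data. Let $B_i=(A_i^THA_i)^{1/2}$, which is invertible by the rank assumption. Pass to the variables $B_ix_i$ and $H^{-1/2}\lambda$, and replace

$$(A_i,\ b,\ \theta_i,\ \mathcal X_i,\ H)\quad\text{by}\quad(H^{1/2}A_iB_i^{-1},\ H^{1/2}b,\ \theta_i\circ B_i^{-1},\ B_i\mathcal X_i,\ I).$$

This multiplies $A_ix_i$, $b$ and $p_i$ by $H^{1/2}$. The objectives in (3.1) and the values of $\varphi$ and $\psi$ are unchanged, and Steps 2 and 3 keep their form. The two conditions in (2.3) are multiplied by the invertible matrices $H^{1/2}$ and $\operatorname{diag}(B_i^{-1})$. Thus iterates and solutions correspond under an invertible linear map, and from now on we may assume that

$$H=I,\qquad A_i^TA_i=I\quad(i=1,\dots,m).\tag{3.3}$$

For any $u=(x,\lambda)$, write

$$d=x-\tilde x,\qquad r=Ax-b,\qquad\tilde r=A\tilde x-b=r-Ad.$$

Under (3.3) we then have

$$u-\tilde u=(d,\tilde r),\qquad\varphi(u)=\|d\|^2+\|r\|^2,\qquad\psi(u)=(m+1)\|d\|^2+\|\tilde r\|^2.\tag{3.4}$$

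The next lemma identifies Step 1 as a single proximal step.

**Lemma 3.1.** *Under (3.3),*

$$\tilde x=P\big(x+A^T(\lambda-r)\big).\tag{3.5}$$

*The functions $\varphi$ and $\psi$ vanish exactly on $\mathcal U^*$. The set $\mathcal U^*$ is closed, and $T$ is continuous outside it.*

*Proof.* Since $p_i(y)=r+A_i(y-x_i)$, the objective in (3.1) differs by a constant from

$$\theta_i(y)+\tfrac12\|y-x_i-A_i^T(\lambda-r)\|^2.$$

This gives (3.5), so $\tilde u$, $\varphi$ and $\psi$ depend continuously on $u$. By (3.4), each of $\varphi,\psi$ vanishes exactly when $r=0$ and $d=0$. By (3.5) and (2.2), this means that $Ax=b$ and $A^T\lambda\in\partial f(x)$. The last assertion follows. □

## 4. Convergence analysis

The proof has two steps:

1. $T$ moves every non-solution strictly closer to every solution (Lemma 4.1).
2. By continuity, a cluster point of the iterates cannot be moved closer, so it is a solution (Theorem 4.1).

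Distances are measured in the norm $\|\cdot\|_G$ of the inner product

$$\langle u,u'\rangle_G=x^Tx'+(Ax)^T(Ax')+\lambda^T\lambda'.$$

**Lemma 4.1.** *Under (3.3), if $u^*\in\mathcal U^*$ and $u\notin\mathcal U^*$, then*

$$\|T(u)-u^*\|_G<\|u-u^*\|_G.\tag{4.1}$$

*Proof.* Put $e=x-x^*$ and $\mu=\lambda-\lambda^*$, so that $Ae=r$ and $A(e-d)=\tilde r$. By (3.5) and (2.2), $d+A^T(\lambda-r)\in\partial f(\tilde x)$. Also $A^T\lambda^*\in\partial f(x^*)$ and $\tilde x-x^*=e-d$. Hence (2.1) gives

$$\begin{aligned}
0&\le(e-d)^T\big(d+A^T(\mu-r)\big)\\
&=\big[e^Td+r^T(r-\tilde r)+\mu^T\tilde r\big]-\big[\|d\|^2+\|r\|^2\big]\\
&=\langle u-u^*,u-\tilde u\rangle_G-\varphi(u).
\end{aligned}\tag{4.2}$$

Next, $\|Ad\|^2\le(\sum_i\|d_i\|)^2\le m\|d\|^2$, so

$$\|u-\tilde u\|_G^2=\|d\|^2+\|Ad\|^2+\|\tilde r\|^2\le\psi(u).$$

With $t=\gamma\varphi(u)/\psi(u)>0$, expanding the square yields

$$\|T(u)-u^*\|_G^2-\|u-u^*\|_G^2\le-2t\varphi(u)+t^2\psi(u)=-(2-\gamma)\,t\,\varphi(u)<0.\qquad\square$$

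**Theorem 4.1** ([3, Theorem 4.1]). *Let the data of (1.1) be as in Section 1, with each $A_i$ of full column rank and $\mathcal U^*\ne\emptyset$. For every $\gamma\in(0,2)$, every symmetric positive definite $H$ and every $u^0$, the sequence $\{u^k\}$ of Algorithm 3.1 converges to a point of $\mathcal U^*$.*

*Proof.* Assume (3.3) and fix $u^*\in\mathcal U^*$. The map $T$ fixes every point of $\mathcal U^*$, so by (4.1) the distances $\|u^k-u^*\|_G$ are nonincreasing. Let $\rho$ be their limit. The sequence $\{u^k\}$ is bounded, so some subsequence $u^{k_j}$ converges to a point $\bar u$.

Suppose that $\bar u\notin\mathcal U^*$. Then $u^{k_j+1}\to T(\bar u)$ by Lemma 3.1, and therefore

$$\|T(\bar u)-u^*\|_G=\rho=\|\bar u-u^*\|_G,$$

contrary to (4.1). Thus $\bar u\in\mathcal U^*$. The distances $\|u^k-\bar u\|_G$ are then nonincreasing as well, and they tend to $0$ along the subsequence. Hence $u^k\to\bar u$. □

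**Remark 4.1.** The stopping test in [3] asks that $\|A\tilde x-b\|$ and all the $\|A_i(x_i-\tilde x_i)\|$ be smaller than a given $\epsilon>0$. These are continuous functions of $u$ that vanish at $\bar u$, so the test is met after finitely many iterations.

## 5. Application to other step sizes

This section is not needed for Theorem 4.1. Since the proof used no uniform estimate, it also covers step sizes that have none. In the original variables, the norm of Section 4 is

$$\|u\|_G^2=\sum_{i=1}^m\|A_ix_i\|_H^2+\|Ax\|_H^2+\|\lambda\|_{H^{-1}}^2.$$

**Corollary 5.1.** *Under the assumptions of Theorem 4.1, let $t$ be a continuous function on the complement of $\mathcal U^*$ such that*

$$0<t(u)<\frac{2\varphi(u)}{\|u-\tilde u\|_G^2}.\tag{5.1}$$

*If (3.2) is replaced by $T(u)=u-t(u)(u-\tilde u)$ outside $\mathcal U^*$, the iterates still converge to a point of $\mathcal U^*$.*

*Proof.* Outside $\mathcal U^*$, the new map is continuous, and it satisfies (4.1) by (4.2) and (5.1). The proof of Theorem 4.1 applies unchanged. □

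The corollary includes the step $t=\gamma\varphi/\|u-\tilde u\|_G^2$ of [5]. It also includes the constant steps $t\in(0,2(1-c))$ of [5], where $c=\sqrt{m/(m+1)}$. Indeed, under (3.3) we have $\|Ad\|^2\le c^2(\|d\|^2+\|Ad\|^2)$. Hence $2|\tilde r^TAd|\le c\|u-\tilde u\|_G^2$, and we recover the estimate of [5],

$$\varphi(u)=\|u-\tilde u\|_G^2+2\tilde r^TAd\ge(1-c)\|u-\tilde u\|_G^2.$$

## 6. Conclusions

With full column rank blocks and a solvable optimality system, the convergence of the method of Han, Yuan and Zhang follows from two elementary facts. Monotonicity of the subdifferential gives a strict decrease of the distance to each solution, and continuity of the proximal mapping turns that decrease into convergence. The uniform estimates of earlier analyses remain useful for convergence rates, but convergence itself does not require them.
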